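# Representation Learning in Linear Factor Models: Which Noise Densities Allow Sufficiency and Invariance?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear factor model with Gaussian factors, known bounded loadings of full asymptotic rank, and i.i.d. measurement errors with a known but arbitrary density. We ask when some representation of the covariates is, as their number grows, both *asymptotically sufficient*, uniformly over outcomes driven by the factors, and *asymptotically invariant* to the measurement error. First, we show that such a representation exists for every sequence of loadings if and only if the truncated Fisher information of the errors is slowly varying. No smoothness, support, or moment condition is imposed, and representations may be stochastic and of any dimension. Second, we show that the condition is already necessary for any single periodic sequence of loadings, provided the errors or the loadings are symmetric. For such loadings, sufficiency and invariance are compatible only if the model is asymptotically a Gaussian factor model. Finally, we draw the consequences for downstream tasks, and we give an impossibility result for general loadings under regular variation.

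## 1 Introduction

A useful representation should keep what the covariates say about an outcome and discard the noise that comes with them. Achille and Soatto (2018) call these properties *sufficiency* and *invariance*. The two can conflict (Zhao et al., 2020), so it matters which statistical models deliver both.

Montiel Olea and Velez (2022) gave a positive answer for the linear Gaussian factor model $x=\beta'z+v$, with $k$ covariates and $d$ factors. There, the weighted least squares estimator (WLSE) of $z$ is sufficient, and its mutual information with the nuisance $v$ vanishes as $k\to\infty$. The WLSE makes no reference to an outcome, so it can be computed once and reused for every variable that the factors drive. Their extensions relax the model for the outcome but keep $v$ Gaussian.

This paper determines how far the answer depends on Gaussian errors. We let the entries of $v$ be i.i.d. with an arbitrary density $f$, and we treat $f$ and the loadings as known. We call a representation *good* if it is asymptotically invariant to $v$ and asymptotically sufficient, uniformly over outcomes. Our findings are summarized below.

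**A Characterization of the Noise Density.** The Fisher information of $f$ is four times the second moment of the probability density $|\widehat{\sqrt f}|^2$. Let $\mathcal J(R)$ denote the same quantity truncated to frequencies $|\xi|\le R$. Proposition 1 shows that a good representation exists for every bounded sequence of loadings of full asymptotic rank if and only if

$$\mathcal J(2R)/\mathcal J(R)\to1\quad\text{as }R\to\infty .$$

This holds for every density with finite Fisher information, and for some others. It fails for every density with a jump or a pole, and for some analytic densities arbitrarily close to the Gaussian.

**Why the Gaussian Model Reappears.** The main contribution is the necessity of the condition. It holds for any single *balanced* sequence of loadings, meaning a periodic sequence for which the loadings or the errors are symmetric. One factor with equal loadings and symmetric errors is the simplest case. Under the condition, Proposition 2 constructs a nonstochastic good representation $z^*$ of dimension $d$, and shows that $z$ given $x$ is asymptotically normal with mean $z^*$ and nonrandom variance. Thus, with balanced loadings, the existence of any good representation forces the structure that the Gaussian model has exactly.

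Classical characterizations of sufficiency, such as Dynkin (1951) and Ferguson (1962), concern exact sufficiency. The closest asymptotic results, Ghosh et al. (1994) and Ghosal et al. (1995), assume that a rescaled likelihood process has a limit. We assume neither a limit nor a rate, and both come out of the proof.

**Representations for Downstream Tasks.** Proposition 3 shows that, under the condition, $z^*$ asymptotically solves all tasks with loss in $[0,1]$, uniformly. If the condition fails and the loadings are balanced, then for infinitely many $k$ an asymptotically invariant representation loses a fixed amount in some classification task.

**General Loadings.** Some restriction on the loadings is needed for necessity, because exponential errors with equal loadings admit a good representation. Proposition 4 shows that exceptions are rare when the squared Hellinger distance between translates of $f$ is regularly varying with index $\alpha\in(0,2)$. For loadings with a limiting empirical distribution, an exception requires $\alpha=1$, asymmetric errors, and a limit carried by $d$ lines.

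**Outline.** Section 2 contains the model, the characterization, and a comparison with earlier work. Section 3 treats downstream tasks, Section 4 treats general loadings, and Section 5 concludes. All proofs are in Appendix A.

## 2 Model and Main Results

Fix $d\ge1$ and a sequence of loadings $\beta_1,\beta_2,\ldots\in\mathbb R^d$. Write $\beta=(\beta_1,\ldots,\beta_k)$. The covariates satisfy

$$x=\beta'z+v,\qquad z\sim\mathcal N(0,\mathbb I_d),\qquad v_1,\ldots,v_k\ \text{i.i.d. with density } f,\qquad v\perp z. \tag{1}$$

Here $f$ is any Lebesgue density on $\mathbb R$. Known differences in the scale of the errors can be absorbed into the loadings. An *outcome* is any real random variable $y$ with $y\perp x\mid z$. Every outcome is independent of $v$, so $v$ is a nuisance for all of them. We use a strong-factor condition, as in Bai and Ng (2006).

**Assumption 1.** $\sup_j|\beta_j|<\infty$ and $k^{-1}\beta\beta'\to\Sigma_\beta$, where $\Sigma_\beta$ is nonsingular.

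### 2.1 Sufficient and Invariant Representations

A *representation* $T=T_k$ is a random element of a standard Borel space, generated from $x$ by a Markov kernel. It may depend on $\beta$ and $f$. We write $I$ for mutual information.

**Definition 1 (Good Representation).** A sequence of representations is *asymptotically sufficient* if

$$\sup_y I(y;x\mid T_k)\to0, \tag{2}$$

where the supremum is over all outcomes. It is *asymptotically invariant* if $I(T_k;v)\to0$. It is *good* if it has both properties.

The supremum in (2) equals $I(z;x\mid T_k)$. The data processing inequality gives one direction, and finite quantizations of $z$ give the other.

With Gaussian errors, the WLSE makes this supremum zero for every $k$ at which it is defined, and (2) is the asymptotic form of that property. The uniformity matters. Our negative results concern representations meant to serve all outcomes, and they do not restrict what can be done for one fixed outcome.

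Let $\psi=\sqrt f$, and let $\hat\psi$ be its unitary Fourier transform. Then $\mu(d\xi)=|\hat\psi(\xi)|^2d\xi$ is a probability measure. Define

$$\mathcal J(R)=4\int_{|\xi|\le R}\xi^2\,\mu(d\xi),\qquad h(t)=1-\int\psi(w)\psi(w-t)\,dw=\int(1-\cos t\xi)\,\mu(d\xi). \tag{3}$$

The limit $\mathcal J(\infty)$ is the Fisher information of $f$ for location. The function $h$ is the squared Hellinger distance between $f$ and its translate.

**Definition 2 (Slowly Varying Information).** The density $f$ has *slowly varying information* if $\mathcal J(2R)/\mathcal J(R)\to1$ as $R\to\infty$.

This is Lévy's condition for $\mu$ to lie in the domain of attraction of the normal law. By Lemma 1 in Appendix A.5, it is equivalent to $h(2t)/h(t)\to4$ as $t\to0$.

**Definition 3 (Balanced Loadings).** The loadings are *balanced* if they are periodic with some period $k_0$, they span $\mathbb R^d$, and at least one of the following holds:

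- $f$ is symmetric about some point;
- $(-\beta_1,\ldots,-\beta_{k_0})$ is a permutation of $(\beta_1,\ldots,\beta_{k_0})$.

Balanced loadings satisfy Assumption 1.

### 2.2 Existence of Good Representations

**Proposition 1.** *Let $f$ be any density and let $d\ge1$. In model (1), the following are equivalent.*

*i) The density $f$ has slowly varying information.*

*ii) Every sequence of loadings satisfying Assumption 1 admits a good representation.*

*iii) Some balanced sequence of loadings admits a good representation.*

*Moreover, if i) fails and the loadings are balanced, there is $\varepsilon>0$ such that, for infinitely many $k$, every representation satisfies*

$$I(z;x\mid T)+I(T;v)\ge\varepsilon .$$

The proof is in Appendix A.1. Three examples show where the boundary lies.

First, finite Fisher information implies i). This covers Laplace, logistic, and Student errors, including the Cauchy.

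Second, finite Fisher information is not necessary. For Gamma errors with shape $\lambda$ and unit scale, $\mu$ has density proportional to $(1+4\xi^2)^{-(\lambda+1)/2}$. So i) holds exactly when $\lambda\ge2$, whereas the Fisher information is finite exactly when $\lambda>2$.

Third, smoothness is not enough. Under i), $\mu(|\xi|>R)=O(R^{-2+\delta})$ for every $\delta>0$. The Cauchy–Schwarz inequality then gives $\int(1+|\xi|^{1/3})|\hat\psi|<\infty$. Hence $\sqrt f$ has a bounded version that is uniformly Hölder of order $1/3$. This excludes jumps and poles. It also excludes the analytic, symmetric densities

$$f(w)\propto e^{-w^2/2}\big(1+\epsilon\sin e^{w^2}\big)^2,\qquad 0<\epsilon<1,$$

whose square roots oscillate by order $e^{-w^2/4}$ over distances $O(e^{-w^2})$.

The idea behind necessity is the following. Up to a negligible effect of the prior, the *shape* of the law of $z$ given $x$, that is, the law modulo translation, is a function of $v$ alone. A sufficient representation must reveal this shape, and an invariant one can reveal nothing about $v$. So the shape must be asymptotically nonrandom.

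The difficulty is that these shapes need not converge under any rescaling, since $f$ may oscillate at every scale. We therefore compare $k$ covariates with $2k$ and derive a functional equation for the likelihood ratios. The equation involves unknown shifts that act as elements of order two, and we eliminate them algebraically.

The result relates to three lines of earlier work.

1. *Exact sufficiency.* Ancillarity of the shape of a location likelihood goes back to Fisher (1934) and Pitman (1939). Dynkin (1951), Ferguson (1962), and Borges and Pfanzagl (1965) classified the one-parameter exponential families generated by a group. Eberl (1983) linked invariant sufficiency of an equivariant statistic to its independence from the invariant events. These results do not cover approximate sufficiency as $k$ grows.

2. *Limits of posteriors.* Ghosh et al. (1994) and Ghosal et al. (1995) showed that convergence of a centered posterior corresponds to the normalized limiting likelihood being a random translate of a fixed density. They used this to rule out convergence in many nonregular examples. They work under the conditions of Ibragimov and Has'minskii (1981), which supply a rate, tightness, and a limit process. Strasser (1985) and Janssen (1986) study the structure of scale- and translation-invariant limit experiments. Proposition 1 uses no such conditions, and its criterion is stated in terms of $f$.

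3. *Independence of sum and difference.* Our functional equation is a relative of the Kac–Bernstein equation (Kac, 1939). Elements of order two are a known obstacle to that theorem on groups (Feldman, 2008). In our setting the difference is only approximately independent of the sum, and only after an unknown recentering.

### 2.3 A Representation of Dimension $d$

For $k$ large enough that $\beta$ has rank $d$, let

$$\pi_x(u)\propto\prod_{j=1}^k f(x_j-\beta_j'u) \tag{4}$$

be the posterior density of the factors under a flat prior. Let $\hat z$ be its coordinatewise smallest median, and set

$$z^*=\hat z\,\mathbf 1\{|\hat z|\le k\}.$$

The statistic $\hat z$ is a Pitman estimator, and it equals the WLSE for centered Gaussian errors. The truncation allows for arbitrarily heavy tails. Let $r_k$ be the smallest positive solution of $k\,h(r_k)=1/8$.

**Proposition 2.** *Suppose Assumption 1 holds and $f$ has slowly varying information. Then $kr_k^2\,\mathcal J(1/r_k)\to1$, and:*

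*i) The expected total variation distance between the law of $z$ given $x$ and $\mathcal N(z^*,r_k^2\Sigma_\beta^{-1})$ tends to zero.*

*ii) $I(z;x\mid z^*)\to0$.*

*iii) $I(z^*;v)=O(r_k^2)=O(1/k)$.*

The proof is in Appendix A.2. Part i) is a Bernstein–von Mises theorem, and its proof follows the methods of Le Cam (1986) and Ibragimov and Has'minskii (1981). It is classical for finite Fisher information. Normal limits at the boundary of infinite information go back at least to Woodroofe (1972). What we need is that the argument works under exactly the necessary condition, and that it controls mutual information without moment assumptions.

## 3 Downstream Tasks

Following Montiel Olea and Velez (2022), a *task* consists of an outcome $y$, an action space, and a loss $\mathcal L(y,a)$. The *regret* of $T$ in a task is the infimum of the risk over algorithms that use only $T$, minus the infimum over algorithms that use $x$.

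**Proposition 3.**

*i) Under the assumptions of Proposition 2, the regret of $z^*$ tends to zero, uniformly over all tasks with loss in $[0,1]$.*

*ii) Suppose the loadings are balanced and $f$ does not have slowly varying information. Then there is $\varepsilon>0$ with the following property. For every asymptotically invariant sequence $T_k$ and infinitely many $k$, there is a finitely valued outcome for which $T_k$ has regret at least $\varepsilon$ under cross-entropy loss.*

The proof is in Appendix A.3. The outcome in part ii) may depend on $k$ and on the representation. Adding dimensions to $T_k$ does not help, because the missing information is a function of the nuisance.

## 4 Extensions

We now drop periodicity and symmetry. The next example shows that the conclusion must then change.

Let $d=1$, $\beta_j=1$, and $f(w)=e^{-w}\mathbf 1\{w>0\}$. The statistic $\min_jx_j$ is exactly sufficient for $z$. Its mutual information with $v$ is at most $\mathbb E[(\min_jv_j)^2]/2=k^{-2}$. Yet $f$ has a jump.

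To study such exceptions we assume regular variation: $h(\lambda t)/h(t)\to\lambda^\alpha$ as $t\downarrow0$, for every $\lambda>0$. The case $\alpha=2$ is slowly varying information. For $\alpha<2$ we can also weaken sufficiency to accuracy in binary prediction.

**Proposition 4.** *Suppose Assumption 1 holds, the empirical distribution of the loadings converges weakly to $\nu$, and $h$ is regularly varying at zero with index $\alpha\in(0,2)$. Suppose some asymptotically invariant sequence $T_k$ satisfies*

$$\sup_{y\ \mathrm{binary}}\ \mathbb E\big[(\mathbb E[y\mid x]-\mathbb E[y\mid T_k])^2\big]\to0. \tag{5}$$

*Then $\alpha=1$, the density $f$ is not symmetric about any point, and $\nu$ is carried by $d$ lines through the origin.*

The proof is in Appendix A.4. It starts from the fixed-shape criterion of Ghosh et al. (1994).

Condition (2) implies (5) by Pinsker's inequality. So uniform errors admit no good representation for any loadings covered by the proposition. The same holds for Gamma errors with shape in $(0,1)\cup(1,2)$. Exponential errors admit one only if, in the limit and after a change of basis, each covariate loads on at most one factor.

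## 5 Conclusion

With i.i.d. errors and known parameters, uniform asymptotic sufficiency and asymptotic invariance are compatible for all loadings satisfying Assumption 1 exactly when the errors have slowly varying information. In that case a $d$-dimensional representation is enough, and the factors given the covariates behave as in the Gaussian model. For balanced loadings, no other mechanism can produce a good representation.

We have not classified the exceptions for a fixed unbalanced sequence of loadings. Proposition 4 gives necessary conditions under regular variation, and the general case remains open. We have also not considered estimation of $\beta$ and $f$, although the impossibility results apply even when both are known.

## References

Achille, A. and Soatto, S. (2018). Emergence of invariance and disentanglement in deep representations. *Journal of Machine Learning Research*, **19** 1947–1980.

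Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, **74** 1133–1150.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Borges, R. and Pfanzagl, J. (1965). One-parameter exponential families generated by transformation groups. *Annals of Mathematical Statistics*, **36** 261–271.

Dynkin, E. B. (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Matematicheskikh Nauk*, **6** 68–90.

Eberl, W. (1983). Invariantly sufficient equivariant statistics and characterizations of normality in translation classes. *Annals of Statistics*, **11** 330–336.

Feldman, G. (2008). *Functional Equations and Characterization Problems on Locally Compact Abelian Groups*. European Mathematical Society.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics*, **33** 986–1001.

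Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proceedings of the Royal Society A*, **144** 285–307.

Ghosal, S., Ghosh, J. K. and Samanta, T. (1995). On convergence of posterior distributions. *Annals of Statistics*, **23** 2145–2152.

Ghosh, J. K., Ghosal, S. and Samanta, T. (1994). Stability and convergence of the posterior in non-regular problems. In *Statistical Decision Theory and Related Topics V*. Springer, 183–199.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Janssen, A. (1986). Limits of translation invariant experiments. *Journal of Multivariate Analysis*, **20** 129–142.

Kac, M. (1939). On a characterization of the normal distribution. *American Journal of Mathematics*, **61** 726–728.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Montiel Olea, J. L. and Velez, A. (2022). Representation learning in linear factor models. Working paper.

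Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, **30** 391–421.

Strasser, H. (1985). Scale invariance of statistical experiments. *Probability and Mathematical Statistics*, **5** 1–20.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, **43** 113–122.

Zhao, H., Dan, C., Aragam, B., Jaakkola, T. S., Gordon, G. J. and Ravikumar, P. (2020). Fundamental limits and tradeoffs in invariant representation learning. arXiv:2012.10713.

## A Proofs of Main Results

We write $\|\cdot\|$ for the $L^1$ norm of a function or signed measure. For a density $g$ on $\mathbb R^d$, put $g_t=g(\cdot-t)$ and $\check g=g(-\,\cdot)$. The distance between the shapes of two densities is the pseudometric

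$$D(g,q)=\inf_t\|g-q_t\|.$$

Let $F$ be the density of $v$, and put $F_t=F(\cdot-\beta't)$. Let $Q_x$ and $Q_T$ be the densities of $z$ given $x$ and given $T$. Formula (4) gives $\pi_x=\pi_v(\cdot-z)$.

We repeatedly use $\|\sqrt g-\sqrt q\|_2^2\le\|g-q\|\le2\|\sqrt g-\sqrt q\|_2$. In particular, $\sqrt{gq}\in L^1$ depends uniformly continuously on the pair of densities $(g,q)$. Constants $c,C>0$ may change from line to line. Lemmas 1–5 are in Appendix A.5.

### A.1 Proof of Proposition 1

Proposition 2 shows that i) implies ii). Repeating the coordinate vectors and their negatives gives a balanced sequence, so ii) implies iii).

Let $\delta_k=\inf_g\mathbb E D(\pi_v,g)$, the infimum being over nonrandom densities. By Lemma 3,

$$\delta_k\le\sqrt{2I(z;x\mid T)}+\sqrt{2I(T;v)}+o(1),$$

uniformly in $T$. Both remaining assertions therefore follow from the next claim.

**Claim.** *If the loadings are balanced and $\delta_k\to0$, then $f$ has slowly varying information.*

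**Step 0: Setup.** Let $n\to\infty$, and suppress dependence on $n$. By Lemma 4 ii), there are even densities $g$ and $q$ such that $\mathbb ED(\pi_v,g)\to0$ for $k=nk_0$ and $\mathbb ED(\pi_v,q)\to0$ for $k=2nk_0$.

Define $H(t)=\sum_{j\le k_0}h(\beta_j't)$. This function is even, continuous, and positive away from zero. Its square root is subadditive, because $\sqrt{2h(a-b)}=\|\psi(\cdot-a)-\psi(\cdot-b)\|_2$.

Call a sequence $t=t_n\in\mathbb R^d$ *local* if $nH(t)=O(1)$, and *null* if $nH(t)\to0$. Both classes are groups under addition. A sequence that is local along a subsequence can be extended by zeros to a local sequence.

Affinities multiply over independent coordinates. So Lemma 4 i) gives, uniformly in $t\in\mathbb R^d$,

$$\int\sqrt{gg_t}=e^{-nH(t)}+o(1),\qquad\int\sqrt{qq_t}=e^{-2nH(t)}+o(1). \tag{6}$$

In particular, $t$ is null if and only if $\|q-q_t\|\to0$. For local $t$ we also have

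$$\liminf\int\min(g_{-t},g,g_t)>0. \tag{7}$$

To see this, split the $n$ periods into a fixed number $B$ of nearly equal groups. If $B$ is large, shifting by $\pm t$ changes the density of each group by at most $1/2$ in $L^1$. The minimum of the three densities of a group then has mass at least $1/2$. Hence $\int\min(F_{-t},F,F_t)\ge2^{-B}$, and Lemma 4 i) gives (7).

**Step 1: Conditioning on a sum.** Let $U_1,U_2$ be independent with density $g$. Put $S=(U_1+U_2)/2$ and $W=(U_1-U_2)/2$. Write their joint density as

$$p(s)\,G^s(u)=2^d g(s+u)\,g(s-u), \tag{8}$$

where $p$ is the density of $S$.

The first $2nk_0$ covariates form two blocks with identical loadings, so Lemma 4 iii) applies. Since $g$ is even, we may replace $U_2$ by $-U_2$ in that lemma. As $U_1=S+W$, we obtain a measurable function $\zeta$ and positive numbers $\epsilon_n\to0$ with $\mathbb E\|G^S-q_{\zeta(S)}\|\le\epsilon_n^2$.

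Call $s$ *typical* if $0<p(s)<\infty$ and $\|G^s-q_{\zeta(s)}\|\le\epsilon_n$. The atypical points have $p$-probability at most $\epsilon_n$. Both $G^s$ and $q$ are even, so $\|q_{\zeta(s)}-q_{-\zeta(s)}\|\le2\epsilon_n$ at typical points. Therefore

$$2\zeta(s)\ \text{is null along every sequence of typical points.} \tag{9}$$

**Step 2: Every local $t$ has a local $m$ with $2m-t$ null.** Shifting $U_1$ by $t$ shifts $(S,W)$ by $(t/2,t/2)$. Thus

$$\int\sqrt{gg_t}=\int\sqrt{p(s)p(s-t/2)}\left[\int\sqrt{G^s(u)\,G^{s-t/2}(u-t/2)}\,du\right]ds .$$

By (6), the left side stays bounded away from zero. By Cauchy–Schwarz, the points at which $s$ or $s-t/2$ is atypical contribute at most $2\sqrt{\epsilon_n}$. So we can choose $s$ with both points typical and the bracket bounded away from zero.

Put $m=t/2+\zeta(s-t/2)-\zeta(s)$. The bracket equals $\int\sqrt{qq_m}+o(1)$, so $m$ is local by (6). By (9), $2m-t$ is null.

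**Step 3: A functional equation.** Let $t$ be local. The map $(U_1,U_2)\mapsto S$ sends $g_t\otimes g_t$ to $p_t$. So (7) gives

$$\int\min(p_{-t},p,p_t)\ge\Big(\int\min(g_{-t},g,g_t)\Big)^2\ge c .$$

Consider the measure with density $\min(p_{-t},p,p_t)$. It gives mass at most $3\epsilon_n$ to the set where one of $s-t,s,s+t$ is atypical. It gives mass at most $3/K$ to the set where the largest of the three densities exceeds $K$ times the smallest. Taking $K$ large and fixed, we can choose $s$ outside both sets.

Set

$$\kappa_n=\frac{p(s+t)p(s-t)}{p(s)^2}\in[K^{-2},K^2],\qquad\tau=\zeta(s+t)-\zeta(s),\qquad\tau'=\zeta(s-t)-\zeta(s).$$

By (9), $2\tau$ and $2\tau'$ are null. Formula (8) gives the exact identity

$$G^s(u+t)\,G^s(u-t)=\kappa_n\,G^{s+t}(u)\,G^{s-t}(u).$$

Take square roots, replace each $G$ by the corresponding translate of $q$, and translate by $-\zeta(s)$. This yields

$$\big\|\sqrt{q_tq_{-t}}-\sqrt{\kappa_n\,q_\tau q_{\tau'}}\big\|\to0. \tag{10}$$

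**Step 4: Eliminating $\tau$ and $\tau'$.** Let $V\sim q$, and put $\ell(u)=q_u(V)/q(V)$. Each $\ell(u)$ has mean at most one, so these variables are tight. If $u-u'$ is null, then $\mathbb E|\ell(u)-\ell(u')|\to0$. Translating (10) by an arbitrary sequence $u$ gives

$$\ell(u+t)\,\ell(u-t)-\kappa_n\,\ell(u+\tau)\,\ell(u+\tau')\to0\quad\text{in probability.} \tag{11}$$

Every subsequence has a further subsequence along which $\kappa_n\to\kappa\in(0,\infty)$ and, jointly over $j\in\mathbb Z$,

$$\big(\ell(jt),\ \ell(jt+\tau+\tau'),\ \ell(jt+\tau),\ \ell(jt+\tau')\big)\Rightarrow(X_j,X_j',Y_j,Y_j').$$

Apply (11) at each of these four arguments, and use that $2\tau$ and $2\tau'$ are null. Almost surely, for all $j$,

$$X_{j+1}X_{j-1}=X'_{j+1}X'_{j-1}=\kappa Y_jY_j',\qquad Y_{j+1}Y_{j-1}=Y'_{j+1}Y'_{j-1}=\kappa X_jX_j'.$$

Put $A_i=X_{2i}$ and $A_i'=X'_{2i}$. Eliminating $Y$ and $Y'$ gives

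$$A_iA_{i+1}=A_i'A_{i+1}',\qquad A_{i+1}A_i^2A_{i-1}=\kappa^4A_i^2(A_i')^2. \tag{12}$$

Suppose $A_iA_{i+1}>0$. The first relation gives $A_i',A'_{i+1}>0$. The second, at $i$ and $i+1$, then gives $A_{i-1},A_{i+2}>0$. Since $A_0=1$, induction shows that

$$A_1>0\ \text{ implies }\ A_i>0\text{ for every }i. \tag{13}$$

On this event, $A_{i+1}A_{i-1}=\kappa^4(A_i')^2$. Multiplying this at $i$ and $i+1$, and using the first relation in (12), gives $A_{i+2}A_{i-1}=\kappa^8A_iA_{i+1}$. Multiplying the last identity at $i-1$ and $i$ gives

$$A_{i+2}A_{i-2}=\kappa^{16}A_i^2\qquad\text{on }\{A_1>0\}. \tag{14}$$

We record a consequence of (13). For every sequence $m$, every $\eta>0$, and every $\eta_n\to0$,

$$\mathbb P\big(\ell(m)>\eta,\ \ell(-m)\le\eta_n\big)\to0. \tag{15}$$

It suffices to check this along subsequences. If $nH(m)\to\infty$, then $\mathbb E\sqrt{\ell(m)}\to0$ by (6). If $m$ is local, Step 2 gives a local $t$ with $m-2t$ null. Then $(\ell(m),\ell(-m))$ has subsequential limits $(A_1,A_{-1})$, and $\mathbb P(A_1>0,A_{-1}=0)=0$ by (13).

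**Step 5: The likelihood ratios do not vanish.** Let $t$ be local, and put $\lambda_i=g_t(U_i)/g(U_i)$ for $i=1,2$. With $\varrho=p(S-t/2)/p(S)$, formula (8) gives

$$\lambda_1=\varrho\,\frac{G^{S-t/2}(W-t/2)}{G^S(W)},\qquad\lambda_2=\varrho\,\frac{G^{S-t/2}(W+t/2)}{G^S(W)}.$$

Both are zero almost surely on $\{\varrho=0\}$. Also $\mathbb E\varrho\le1$ and $\mathbb E[\lambda_1\mid S]\le\varrho$.

Fix $\eta>0$, $K>1$, and $\eta_n\to0$. Take any sequence $s$ for which $s$ and $s-t/2$ are typical and $\varrho\in[1/K,K]$. Put

$$m_\pm=\pm t/2+\zeta(s-t/2)-\zeta(s).$$

By (9), $m_++m_-$ is null. Viewed as functions of $W-\zeta(s)$, the denominator and the two numerators above are within $o(1)$ in $L^1$ of $q$, $q_{m_+}$, and $q_{-m_+}$. Thus, given $S=s$, the pair $(\lambda_1,\lambda_2)/\varrho$ can be coupled with $(\ell(m_+),\ell(-m_+))$ so that the difference tends to zero in probability. By (15),

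$$\mathbb P(\lambda_1>\eta,\ \lambda_2\le\eta_n\mid S=s)\to0.$$

The sequence $s$ was arbitrary, so this convergence is uniform over such points.

The other values of $S$ are controlled by three bounds:

- the event that $\varrho\ge1/K$ and one of $S,S-t/2$ is atypical has probability at most $(1+K)\epsilon_n$;
- $\mathbb P(\varrho>K)\le1/K$;
- $\mathbb P(\varrho<1/K,\ \lambda_1>\eta)\le1/(K\eta)$.

Let $n\to\infty$ and then $K\to\infty$. Since $\lambda_1$ and $\lambda_2$ are independent,

$$\mathbb P(\lambda_1>\eta)\,\mathbb P(\lambda_2\le\eta_n)\to0.$$

Now $\mathbb E\sqrt{\lambda_1}\le\sqrt\eta+\mathbb P(\lambda_1>\eta)^{1/2}$, and the left side is bounded away from zero by (6). Choosing $\eta$ small, we conclude that $\mathbb P(\lambda_2\le\eta_n)\to0$ for every $\eta_n\to0$. This says that $g$ is contiguous to $g_t$.

Contiguity is preserved by $o(1)$ changes in $L^1$ and by products of two factors. By Lemma 4 i), it passes to the densities $F$ and $F_{-t}$ of one block, then to those of two blocks, and then to $q$ and $q_t$. Applying this to $-t$ and translating shows that $q$ and $q_t$ are mutually contiguous.

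Under mutual contiguity, every limit in law of the likelihood ratio is almost surely positive and has mean one (van der Vaart, 1998, Lemma 6.4). In Step 4 we therefore have $A_i>0$ almost surely and $\mathbb EA_i=1$, for all $i$.

**Step 6: Conclusion.** Let $B_j=A_{2j}$, the limit of $\ell(4jt)$. By (14), $B_{j+1}B_{j-1}=\kappa^{16}B_j^2$, and $B_0=1$. Hence $B_j=B_1^j\kappa^{8j(j-1)}$, which gives

$$\sqrt{B_{2j}}=\kappa^{8j^2}B_j .$$

The variables $\sqrt{\ell(u)}$ are bounded in $L^2$, so their means converge. Taking expectations and using (6),

$$e^{-2nH(8jt)}\to\kappa^{8j^2}$$

along the subsequence. Comparing $j=1$ with $j=2$ gives $n[H(16t)-4H(8t)]\to0$. The original subsequence was arbitrary, so this holds along the full sequence.

By three applications of Step 2, every local $u$ differs by a null sequence from $8t$ for some local $t$. Subadditivity of $\sqrt H$ then gives $n[H(2u)-4H(u)]\to0$ for every local $u$.

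Given any nonzero points $u\to0$, choose $n=\lfloor1/H(u)\rfloor$ and pass to a subsequence on which $n$ strictly increases. It follows that

$$4H(u)-H(2u)=o(H(u))\qquad\text{as }u\to0.$$

Each summand on the left is nonnegative, because

$$4h(b)-h(2b)=2\int(1-\cos b\xi)^2\,\mu(d\xi). \tag{16}$$

Choose $j\le k_0$ and $u_0$ with $\beta_j'u_0=1$, and let $u=bu_0$ with $b\downarrow0$. In the notation of Lemma 1, $H(bu_0)\le Ch_2(b)$. Thus $4h(b)-h(2b)=o(h_2(b))$. This is condition (e) of Lemma 1, and the claim follows. ∎

### A.2 Proof of Proposition 2

Write $r=r_k$ and $\Sigma=\Sigma_\beta$. By Lemma 1, $h$ is regularly varying with index 2, and $h(r)\sim h_2(r)/2\sim r^2\mathcal J(1/r)/8$. Hence $kr^2\mathcal J(1/r)\to1$. In particular, $r^2=O(1/k)$ and $r\ge1/k$ for large $k$. We use the notation $L$, $\tilde\pi$, and $Z$ of Lemma 5.

**Part i).** Put $\chi=\psi(\cdot-r)-\psi$ and $R_b=\psi(\cdot-rb)-\psi-b\chi$. Then $k\|\chi\|_2^2=1/4$. For $|b|\le A$ and all real $s$,

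$$|e^{-ibs}-1-b(e^{-is}-1)|\le C_A\min(1,s^2).$$

So Plancherel's theorem and Lemma 1 (b) give

$$\sup_{|b|\le A}k\|R_b\|_2^2\le C_A^2\,k\,h_4(r)\to0. \tag{17}$$

Consider the set where $A|\chi|>2\psi$. Since $\psi(\cdot-rb)\ge0$, the choice $b=-A\,\mathrm{sign}(\chi)$ gives $R_b\ge A|\chi|/2$ there. By (17),

$$k\int\chi^2\,\mathbf 1\{A|\chi|>2\psi\}\to0\qquad\text{for every }A>0.$$

Consequently the variables $\omega_j=\chi(v_j)/\psi(v_j)$ satisfy Lindeberg's condition, $k\mathbb E\omega_1^2\to1/4$, and $\mathbb E\omega_1=-1/(8k)$. Therefore

$$\Delta=2\sum_j\beta_j(\omega_j-\mathbb E\omega_j)\Rightarrow\mathcal N(0,\Sigma).$$

Fix $u$, and let $\omega_j(u)=\psi(v_j-r\beta_j'u)/\psi(v_j)-1$. By (17), $\sum_j\mathbb E[\omega_j(u)-\beta_j'u\,\omega_j]^2\to0$. Hence, in probability, $\max_j|\omega_j(u)|\to0$ and $\sum_j\omega_j(u)^2\to u'\Sigma u/4$. Also,

$$\sum_j\mathbb E\omega_j(u)=-\sum_jh(r\beta_j'u)\to-u'\Sigma u/8.$$

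Expanding $\log L(u)=2\sum_j\log(1+\omega_j(u))$ now gives

$$L(u)-L^0(u)\to0\ \text{in probability},\qquad L^0(u)=\exp(u'\Delta-u'\Sigma u/2).$$

The limit law of $L(u)$ has mean one and $\mathbb EL(u)\le1$, so $L(u)$ is uniformly integrable. Thus $\mathbb E[|L(u)-L^0(u)|\mathbf 1\{|\Delta|\le K\}]\to0$ for every $K$. By dominated convergence in $u$, $\int_{|u|\le M}|L-L^0|\to0$ in probability for every $M$. Together with Lemma 5 iii), this proves

$$\|\tilde\pi-\mathcal N(\Sigma^{-1}\Delta,\Sigma^{-1})\|\to0\quad\text{in probability.}$$

Write $\hat z=z+e$, where $e$ is the coordinatewise median of $\pi_v$. The last display implies $e/r-\Sigma^{-1}\Delta\to0$ in probability. Since $\mathbb P(z^*=\hat z)\to1$, Lemma 2 iii) gives part i).

**Bounds on $e$.** If $|e|>b$, then $\pi_v$ puts mass at least $1/2$ on $\{|u|>b/\sqrt d\}$. By Markov's inequality and Lemmas 2 ii) and 5 iii),

$$\mathbb P(|e|>1)\le Ce^{-ck},\qquad\mathbb P(|e|>Mr)\le C(e^{-cM}+e^{-ck}).$$

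Integrating the second bound over $0\le M\le1/r$ gives

$$\mathbb E\big[|e|^2\mathbf 1\{|e|\le1\}\big]=O(r^2). \tag{18}$$

**Part ii).** Fix $\epsilon\in(0,1)$. Let $\gamma$ be the mixture with weight $1-\epsilon$ on the $\mathcal N(0,\Sigma^{-1})$ density and weight $\epsilon$ on the density proportional to $(1+|u|)^{-d-1}$. Among all densities that depend only on $z^*$, the true conditional density of $z$ maximizes the expected log score. Thus

$$I(z;x\mid z^*)\le\mathbb E\,\Gamma,\qquad\Gamma=\log\frac{r^dQ_x(z)}{\gamma((z-z^*)/r)}.$$

By part i), the ratio of the $\mathcal N(z^*,r^2\Sigma^{-1})$ density at $z$ to $Q_x(z)$ tends to one in probability. Hence $\Gamma\le-\log(1-\epsilon)+o_P(1)$.

Let $\phi$ be the standard normal density on $\mathbb R^d$. For $r\le1$,

$$r^dQ_x(z)=\Big(\int L(u)\frac{\phi(z+ru)}{\phi(z)}\,du\Big)^{-1}\le\frac{e^{|z|+1}}Z .$$

It follows that

$$\Gamma\le C_\epsilon+|z|+\log^+(1/Z)+(d+1)\log(1+|z-z^*|/r).$$

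The right side is bounded in $L^2$. For the term in $Z$, use Lemma 5 ii). For the last term, use (18) on the event $\{|e|\le1,\ |z|\le k-1\}$, where $z^*-z=e$. The complement of this event has probability $O(e^{-ck})$, and $|z-z^*|/r\le k(k+|z|)$ always.

By uniform integrability, $\limsup\mathbb E\,\Gamma\le-\log(1-\epsilon)$. Let $\epsilon\downarrow0$.

**Part iii).** Let $P^0$ be the law of $z\mathbf 1\{|z|\le k\}$. Then $I(z^*;v)\le\mathbb E\,\mathrm{KL}(P_{z^*\mid v}\,\|\,P^0)$.

Given $v$, we have $\hat z\sim\mathcal N(e,\mathbb I_d)$, so data processing bounds the divergence by $|e|^2/2$. The divergence is also at most $Ck^2$. Indeed, the density ratio is at most $\exp(k^2/2)$ on the punctured ball of radius $k$, and at most $1/\mathbb P(|z|>k)$ at the atom. By (18),

$$I(z^*;v)\le O(r^2)+Ck^2\,\mathbb P(|e|>1)=O(r^2).\qquad∎$$

### A.3 Proof of Proposition 3

**Part i).** Fix a task and an algorithm $a(x)$. Using independent randomization, draw $\tilde x$ from the law of $x$ given $z^*$. The divergence of the law of $(y,x,z^*)$ from that of $(y,\tilde x,z^*)$ equals $I(y;x\mid z^*)$.

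By Pinsker's inequality, the risk of $a(\tilde x)$ exceeds that of $a(x)$ by at most $\sqrt{I(z;x\mid z^*)/2}$. Some fixed value of the randomization does at least as well. The result follows from Proposition 2 ii).

**Part ii).** For a finitely valued outcome, the smallest cross-entropy risk is the conditional entropy. So the regret equals $I(y;x\mid T_k)$, and its supremum over such outcomes is $I(z;x\mid T_k)$. The last assertion of Proposition 1 gives the result, after reducing $\varepsilon$. ∎

### A.4 Proof of Proposition 4

Throughout, we measure the factors in units of $r=r_k$. Thus $\pi_v$ becomes the density $\tilde\pi$ of Lemma 5, and $Q_x,Q_T$ become conditional densities of $z/r$.

**Step 1: The shape is asymptotically nonrandom.** Apply (5) to the outcomes with success probabilities $(1+\cos(\xi'z/r))/2$ and $(1+\sin(\xi'z/r))/2$. The difference between the characteristic functions of $Q_x$ and $Q_T$ then tends to zero in mean square, uniformly in $\xi$. Let $\phi^\delta$ be the $\mathcal N(0,\delta^2\mathbb I_d)$ density. Plancherel's theorem gives $\mathbb E\|(Q_x-Q_T)*\phi^\delta\|_2^2\to0$ for each $\delta>0$.

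The $L^1$ norm of this difference is twice the integral of its positive part. It is therefore at most $CM^{d/2}$ times the $L^2$ norm, plus twice the mass of $Q_x*\phi^\delta$ outside the ball of radius $M$ about $z/r$. By Lemmas 2 iii) and 5 iii), its expectation tends to zero.

By Lemma 5 i), $\mathbb E\|\pi_x-\pi_x*\phi^\delta\|\le C\delta^{\alpha/4}$. Letting $\delta\to0$ slowly, we obtain $\mathbb E\|\pi_x-Q_T*\phi^\delta\|\to0$. Lemma 3 now gives densities $g^{(k)}$ with $\mathbb ED(\tilde\pi,g^{(k)})\to0$.

**Step 2: Passing to a limit.** By Lemma 5, the $g^{(k)}$ are tight after suitable translations. They also satisfy $\|g^{(k)}_u-g^{(k)}\|\le C|u|^{\alpha/4}+o(1)$, uniformly in $u$. By the Kolmogorov–Riesz criterion, they are relatively compact in $L^1$.

Since $r_{2k}/r_k\to2^{-1/\alpha}$, we can choose a subsequence along which the shapes for $k$ and $2k$ covariates, both in units of $r_k$, converge to densities $g$ and $q$. By Lemma 4 i) and regular variation,

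$$\int\sqrt{gg_s}=e^{-N(s)},\qquad N(s)=\tfrac18\int|b's|^\alpha\,\nu(db)\ge c|s|^\alpha. \tag{19}$$

The block of covariates $k+1,\ldots,2k$ also has limiting shape $g$. Indeed, its loadings have limiting distribution $\nu$. They can therefore be listed as $\bar\beta_1,\ldots,\bar\beta_k$ with $k^{-1}\sum_j|\beta_j-\bar\beta_j|\to0$. Let $\bar L$ be the likelihood ratio formed from these loadings and the same errors $v_1,\ldots,v_k$. By (21) below, for each $u$,

$$\mathbb E|L(u)-\bar L(u)|\le\Big(8\sum_jh\big(r(\beta_j-\bar\beta_j)'u\big)\Big)^{1/2}\to0.$$

Dominated convergence on balls, with Lemma 5 ii)–iii) for both blocks, shows that the two posteriors differ by $o_P(1)$ in $L^1$.

Lemma 4 iii) thus applies to the fixed pair $(g,q)$ with arbitrarily small $\epsilon$. By (19), the density of $U_1-U_2$ is everywhere positive. The translates of a density form a closed subset of $L^1$. So $gg_s$ is proportional to a translate of $q$ for almost every $s$.

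**Step 3: Translates of $g$ are proportional where they overlap.** For almost every $s$, the density $e^{N(s)}\sqrt{gg_s}$ is a translate of one fixed density. By continuity in $L^1$, this holds for every $s$. Taking $s=0$ shows that the fixed density can be taken to be $g$. So the translates of $g$ are closed under normalized geometric means.

Fix $s$. For each dyadic $\theta\in(0,1)$ there is then a point $m(\theta)$ with $g^{1-\theta}g_s^\theta\propto g_{m(\theta)}$. The function $\Lambda(\theta)=\log\int g^{1-\theta}g_s^\theta$ is smooth on $(0,1)$. Computing the affinity of two such densities gives, on compact subintervals,

$$N\big(m(\theta)-m(\theta')\big)=\frac{\Lambda(\theta)+\Lambda(\theta')}2-\Lambda\Big(\frac{\theta+\theta'}2\Big)\le C|\theta-\theta'|^2 .$$

By (19), $m$ is locally Hölder with exponent $2/\alpha>1$, so it is constant. Call its value $s^+$, and put $s^-=s^+-s$.

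Let $\mathcal E=\{g>0\}$, with all set relations understood up to null sets. Constancy of $m$ implies that $g$ and $g_s$ are both proportional to $g_{s^+}$ on

$$\mathcal E\cap(\mathcal E+s)=\mathcal E+s^+.$$

**Step 4: Consequences for $\alpha$, $\nu$, and $f$.** Let $\mathcal C=\{s:\mathcal E+s\subset\mathcal E\}$. This set is closed under addition and contains $s^+$ and $s^-$ for every $s$. In particular, $\mathcal C\ne\{0\}$.

For $s\in\mathcal C$, put $\sigma(s)=\int_{\mathcal E+s}g$. By Step 3, $g=\sigma(s)g_s$ on $\mathcal E+s$. Hence $\sigma(s)=e^{-2N(s)}$, and $\sigma(s+\tilde s)=\sigma(s)\sigma(\tilde s)$ on $\mathcal C$. For general $s$, we have $g=\sigma(s^+)g_{s^+}$ and $g_s=\sigma(s^-)g_{s^+}$ on $\mathcal E+s^+$. Therefore

$$N(s+\tilde s)=N(s)+N(\tilde s)\quad(s,\tilde s\in\mathcal C),\qquad N(s)=N(s^+)+N(s^-)\quad(s\in\mathbb R^d). \tag{20}$$

Taking $\tilde s=s\ne0$ gives $\alpha=1$.

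Both identities in (20) are now cases of equality in the triangle inequality in $L^1(\nu)$. By the first, each $b$ in the support of $\nu$ has a constant sign on $\mathcal C$. Replace $b$ by $-b$ if needed, so that $b's\ge0$ on $\mathcal C$. By the second, $\min(b's^+,b's^-)=0$. Thus $b's^+=\max(b's,0)$ for all $s$.

Choose a basis $b_1,\ldots,b_d$ among these vectors, and write any other one as $b=\sum_i\lambda_ib_i$. Evaluating at $s^+$ gives

$$\max\Big(\sum_i\lambda_ib_i's,\,0\Big)=\sum_i\lambda_i\max(b_i's,0)\qquad\text{for all }s.$$

Taking a single coordinate $b_i's=1$, and the others zero, shows that $\lambda_i\ge0$. Taking $b_i's=\lambda_j$ and $b_j's=-\lambda_i$, and the others zero, shows that $\lambda_i\lambda_j=0$ for $i\ne j$. So $\nu$ is carried by $d$ lines.

Finally, suppose $f$ is symmetric. By Lemma 4 ii), $\check g$ is a translate of $g$, so $\mathcal C=-\mathcal C$. Then (20) gives $0=N(s)+N(-s)$ for all $s\in\mathcal C$. This contradicts $\mathcal C\ne\{0\}$. ∎

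### A.5 Technical Lemmas

Lemmas 2–5 are stated under Assumption 1 and for large $k$. Their proofs use only a uniform bound on the loadings and the inequality $\beta\beta'\ge ck\,\mathbb I_d$. They therefore also apply to the second blocks used above.

**Lemma 1.** *For $i=2,4$, let $h_i(r)=\int\min(1,|r\xi|^i)\,\mu(d\xi)$. As $r\downarrow0$, the following are equivalent:*

- *(a) $f$ has slowly varying information;*
- *(b) $h_4(r)=o(h_2(r))$;*
- *(c) $h$ is regularly varying with index 2;*
- *(d) $h(2r)/h(r)\to4$;*
- *(e) $4h(r)-h(2r)=o(h_2(r))$.*

*In that case, $h(r)\sim h_2(r)/2\sim r^2\mathcal J(1/r)/8$.*

*Proof.* We first recall Lévy's equivalence between (a) and the tail condition $R^2\mu(|\xi|>R)=o(\mathcal J(R))$. One direction follows from $\mathcal J(2R)-\mathcal J(R)\le16R^2\mu(|\xi|>R)$. For the other, let $\epsilon<1$ and suppose $\mathcal J(2R)\le(1+\epsilon)\mathcal J(R)$ for large $R$. Summing over dyadic shells gives

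$$4R^2\mu(|\xi|>R)\le\epsilon\,\mathcal J(R)\sum_{i\ge0}4^{-i}(1+\epsilon)^i .$$

Since $h_2(r)=r^2\mathcal J(1/r)/4+\mu(|\xi|>1/r)$, the tail condition says that $\mu(|\xi|>1/r)=o(h_2(r))$. Condition (b) implies this. Conversely, the tail condition gives, for each $\epsilon\in(0,1)$,

$$h_4(r)\le\epsilon^2h_2(r)+\mu(|\xi|>\epsilon/r)=\epsilon^2h_2(r)+o(h_2(r/\epsilon)).$$

As $h_2(r/\epsilon)\le\epsilon^{-2}h_2(r)$, condition (b) follows.

By (3), $|h(br)-b^2h_2(r)/2|\le C_Ah_4(r)$ for $|b|\le A$. So (b) implies (c) and the stated asymptotics. Clearly (c) implies (d), and (d) implies (e) because $h\le2h_2$.

Finally, $r^{-1}\int_0^r(1-\cos b\xi)^2db\ge c\min(1,r^4\xi^4)$. Average (16) over $b\in[0,r]$ and use that $h_2$ is nondecreasing. This shows that (e) implies (b). ∎

**Lemma 2.**

*i) If $u$ is drawn from $\pi_v$ given $v$, then $v-\beta'u$ has the same law as $v$.*

*ii) For every $\epsilon>0$, $\mathbb E\,\pi_v(|u|>\epsilon)\le C_\epsilon e^{-c_\epsilon k}$.*

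*iii) $\mathbb E\|Q_x-\pi_x\|\to0$.*

*Proof.* i) Write $v=a-\beta'w$, with $w\in\mathbb R^d$ and $a$ orthogonal to the range of $\beta'$. By Fubini's theorem, $\pi_a$ is almost surely well defined and is the density of $w$ given $a$. Since $\pi_v=\pi_a(\cdot+w)$, the variable $w+u$ also has density $\pi_a$ given $a$.

ii) Choose $b_0$ with $\mathbb E\tanh(v_1-b_0)=0$. Let $\tilde e(v)$ minimize the strictly convex, coercive function $u\mapsto\sum_j\log\cosh(v_j-b_0-\beta_j'u)$. The inner product of its gradient with $u$ is

$$-\sum_j\beta_j'u\,\tanh(v_j-b_0-\beta_j'u).$$

The function $b\mapsto-\mathbb E\tanh(v_1-b_0-b)$ vanishes at zero and has a continuous positive derivative. So the sum has mean at least $c_\epsilon k$ on the sphere $|u|=\epsilon/2$. Its terms are bounded and Lipschitz in $u$ there.

By Hoeffding's inequality on a finite net, the sum is positive on the whole sphere except with probability $C_\epsilon e^{-c_\epsilon k}$. When it is positive, convexity gives $|\tilde e(v)|<\epsilon/2$. Since $u=\tilde e(v)-\tilde e(v-\beta'u)$, part i) gives the claim.

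iii) We have $Q_x(z+u)\propto\pi_v(u)\phi(z+u)$. Hence

$$\|Q_x-\pi_x\|\le2\int\Big|\frac{\phi(z+u)}{\phi(z)}-1\Big|\,\pi_v(u)\,du.$$

For fixed $z$, the ratio is bounded, continuous, and equal to one at $u=0$. By ii), the right side tends to zero in probability. The left side is at most 2. ∎

**Lemma 3.** *If $\Pi$ is a random density that is a function of $T$, then*

$$\inf_g\mathbb ED(\pi_v,g)\le\mathbb E\|\pi_x-\Pi\|+\sqrt{2I(T;v)}.$$

*For $\Pi=Q_T$, the first term is at most $\sqrt{2I(z;x\mid T)}+o(1)$, uniformly in $T$.*

*Proof.* Since $\pi_x$ is a translate of $\pi_v$, we have $D(\pi_v,\Pi)\le\|\pi_x-\Pi\|$. The left side is a function of $(v,T)$ with values in $[0,2]$. By Pinsker's inequality, its mean changes by at most $\sqrt{2I(T;v)}$ when $T$ is replaced by an independent copy. Conditioning on that copy proves the first assertion.

The second follows from Pinsker's inequality, the identity $I(z;x\mid T)=\mathbb E\,\mathrm{KL}(Q_x\|Q_T)$, and Lemma 2 iii). ∎

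**Lemma 4.**

*i) Suppose $\mathbb ED(\pi_v,g)<\epsilon$. Then there is a bimeasurable change of variables $v\mapsto(a,U)$ that, for every $t$, carries $F_{-t}$ to a law within $\epsilon$ in $L^1$ of $P_a\otimes g_t$. Here $P_a$ does not depend on $t$.*

*ii) Suppose in addition that $f$ is symmetric about some point, or that $(-\beta_1,\ldots,-\beta_k)$ is a permutation of $(\beta_1,\ldots,\beta_k)$. Then $D(g,\check g)<2\epsilon$, and some even density $\bar g$ satisfies $\mathbb ED(\pi_v,\bar g)<2\epsilon$.*

*iii) Split the covariates into two blocks, each with loadings of rank $d$. Suppose the posterior (4) of each block has expected $D$-distance less than $\epsilon$ from $g$, and the joint posterior has expected $D$-distance less than $\epsilon$ from $q$. Let $U_1,U_2$ be independent with density $g$. Then the density of $U_1$ given $U_1-U_2$ has expected $D$-distance at most $7\epsilon$ from $q$.*

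*Proof.* i) Use the coordinates $(a,w)$ of Lemma 2. The infimum defining $D$ may be taken over a countable dense set. So there is a measurable $m(a)$ with $\mathbb E\|\pi_a-g_{m(a)}\|<\epsilon$. Put $U=w-m(a)$. The law of $(a,U)$ is within $\epsilon$ of $P_a\otimes g$. Replacing $v$ by $v-\beta't$ fixes $a$ and adds $t$ to $U$.

ii) Let $\iota$ be the reflection of all coordinates about the center of $f$ in the first case, and the corresponding permutation of coordinates in the second. Then $\iota$ preserves $F$, and $\iota(v+\beta'u)=\iota(v)-\beta'u$. So $\pi_{\iota(v)}=\check\pi_v$, and $\check\pi_v$ has the same law as $\pi_v$. The triangle inequality gives $D(g,\check g)<2\epsilon$.

Choose $b$ with $\|\check g-g_b\|<2\epsilon$. Then $g_{b/2}$ is within $2\epsilon$ of its own reflection. Take $\bar g$ to be the average of the two.

iii) Apply i) to each block. This gives coordinates $(a_1,a_2,U_1,U_2)$ whose law $P$ is within $2\epsilon$ of $P'=P_{a_1}\otimes P_{a_2}\otimes g\otimes g$.

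The orbits of $v\mapsto v-\beta't$ are the level sets of $a$, and also the level sets of $O=(a_1,a_2,U_1-U_2)$. Moreover, $U_1-w$ is constant on each orbit. So under $P$, the density of $U_1$ given $O$ is a translate of $\pi_v$. Its expected distance from $q$ is less than $\epsilon$.

The conditional densities given $O$ under $P$ and $P'$ differ in $P$-mean by at most $2\|P-P'\|\le4\epsilon$. Taking the expectation under $P'$ instead of $P$ costs at most a further $2\epsilon$. Under $P'$, conditioning on $O$ gives the law of $U_1$ given $U_1-U_2$. ∎

**Lemma 5.** *Suppose $h$ is regularly varying at zero with index $\alpha\in(0,2]$. Let $r=r_k$, and define*

$$L(u)=\frac{F(v-r\beta'u)}{F(v)},\qquad\tilde\pi(u)=r^d\pi_v(ru)=\frac{L(u)}{\int L},\qquad Z=\int_{|u|\le1}L(u)\,du.$$

*Then, for all $u$ and all $B,M\ge1$:*

*i) $\mathbb E\|\tilde\pi(\cdot-u)-\tilde\pi\|=\|F_{ru}-F\|\le C|u|^{\alpha/4}$.*

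*ii) $\mathbb P(Z<1/B)\le CB^{-\alpha/(4d)}$.*

*iii) $\mathbb E\int_{|u|>M}\tilde\pi\le C\big(e^{-cM^{\alpha/2}}+e^{-ck}\big)$.*

*Proof.* We use Potter's bounds (Bingham et al., 1987, Theorem 1.5.6). For each $\delta>0$ and all sufficiently small $s,t>0$, the ratio $h(s)/h(t)$ lies between $\frac12\min_\pm(s/t)^{\alpha\pm\delta}$ and $2\max_\pm(s/t)^{\alpha\pm\delta}$. The function $h$ is continuous and positive away from zero. So, for fixed $c_0,A>0$ and large $k$,

$$kh(rb)\le C|b|^{\alpha/2}\quad(|b|\le A),\qquad kh(rb)\ge c|b|^{\alpha/2}\quad(c_0\le|b|\le A/r). \tag{21}$$

i) The equality follows from the coordinates $(a,w)$ of Lemma 2. For $|u|\le1$, use $\|F_{ru}-F\|^2\le8\sum_jh(r\beta_j'u)$ and (21). For $|u|>1$ the bound is trivial.

ii) By i), $\mathbb E|L(u)-1|\le C|u|^{\alpha/4}$. Let $\delta\le1$. By Markov's inequality, the average of $L$ over the ball of radius $\delta$ is below $1/2$ with probability at most $C\delta^{\alpha/4}$. For large $B$, take $\delta$ to be a suitable multiple of $B^{-1/d}$. For bounded $B$, enlarge $C$.

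iii) There is $c_0>0$ such that, for every $u$, at least $c_0k$ indices satisfy $|\beta_j'u|\ge c_0|u|$. So for $1\le|u|\le1/r$, (21) gives

$$\mathbb E\sqrt{L(u)}=\prod_j\big(1-h(r\beta_j'u)\big)\le e^{-c_1|u|^{\alpha/2}}.$$

We have $\tilde\pi(0)\le1/Z$. Since $\pi_v(u)=\pi_{v-\beta'u}(0)$, Lemma 2 i) gives

$$\mathbb E\int\tilde\pi\,\mathbf 1\{\tilde\pi>B\}=\mathbb P(\tilde\pi(0)>B)\le CB^{-\alpha/(4d)}.$$

When $\tilde\pi(0)\le B$ and $\tilde\pi(u)\le B$, we have $\tilde\pi(u)=\sqrt{\tilde\pi(u)\tilde\pi(0)L(u)}\le B\sqrt{L(u)}$. Therefore

$$\mathbb E\int_{M<|u|\le1/r}\tilde\pi\le2CB^{-\alpha/(4d)}+B\int_{|u|>M}e^{-c_1|u|^{\alpha/2}}\,du.$$

Choose $B=\exp(c_1M^{\alpha/2}/4)$. The region $|u|>1/r$ is covered by Lemma 2 ii). ∎
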